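\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}

\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\ip}[1]{\langle#1\rangle}

\title{A short proof of neural collapse with cross-entropy loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
  Lu and Steinerberger showed that the cross-entropy loss of $n$ unit
  features and $n$ unit classifiers in $\RR^d$, $d \geq n-1$, is
  minimized exactly by the simplex equiangular tight frame. We derive
  this, uniqueness included, from one application of Jensen's
  inequality and one completed square. The same normalization gives a
  short proof that the minimizers of the symmetric loss
  equidistribute on the sphere when $d$ is fixed and $n \to \infty$.
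\end{abstract}
\maketitle

\section{Introduction and Results}

\subsection{Introduction}
This note concerns the variational problem
\begin{equation}\label{eq:loss}
  \min_{u,v} \mc{L}(u,v), \qquad
  \mc{L}(u,v) := \sum_{i=1}^n \log\Bigl(1 + \sum_{j \neq i}
  e^{\ip{v_j - v_i, u_i}}\Bigr),
\end{equation}
where $n \geq 2$, the features $u_1, \dots, u_n \in \RR^d$ are unit
vectors, and the classifiers $v_1, \dots, v_n \in \RR^d$ have Euclidean
norm at most a given $\alpha > 0$. The $i$-th summand is the
cross-entropy loss of the feature $u_i$ with label $i$. The choice
$v_i = \alpha u_i$ gives the symmetric loss
\begin{equation}\label{eq:symloss}
  \mc{L}_\alpha(u) := \mc{L}(u, \alpha u)
  = \sum_{i=1}^n \log \Bigl( \sum_{j=1}^n e^{\alpha(\ip{u_i,u_j} - 1)} \Bigr).
\end{equation}
Lu and Steinerberger \cite{LS} studied these problems as a model for
neural collapse, the emergence of a regular simplex in the last layer
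of a trained network, which was observed by Papyan, Han and Donoho
\cite{PHD}. The results below are known, and our purpose is to prove
them more simply. They are numbered as in the arXiv version of
\cite{LS}, to which all our comments refer.

\subsection{The simplex as minimizer}
Unit vectors $u_1, \dots, u_n$ form a \emph{simplex equiangular tight
frame} (ETF) if $\ip{u_i,u_j} = -1/(n-1)$ for all $i \neq j$. Such
vectors exist whenever $d \geq n-1$: project the standard basis of
$\RR^n$ onto the hyperplane $(1, \dots, 1)^\perp$ and normalize.

\begin{theorem}\label{thm:main}
  Let $\beta = n\alpha/(n-1)$. If $\|u_i\| = 1$ and
  $\|v_i\| \leq \alpha$ for all $i$, then
  \[
    \mc{L}(u,v) \geq n \log\bigl(1 + (n-1)e^{-\beta}\bigr),
  \]
  with equality if and only if the $u_i$ form a simplex ETF and
  $v_i = \alpha u_i$ for all $i$. For $d \geq n-1$, these
  configurations are therefore exactly the global minimizers.
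\end{theorem}

The minimizers satisfy $\|v_i\| = \alpha$, so the case $\alpha = 1$
contains the main theorem of \cite{LS}. Restricting to $v = \alpha u$
gives its symmetric counterpart.

\begin{theorem}\label{thm:sym}
  For $d \geq n-1$ and $\alpha > 0$, the minimizers of
  $\mc{L}_\alpha$ among unit vectors are exactly the simplex ETFs.
\end{theorem}

The proof of Theorem~\ref{thm:main} in \cite{LS} applies Jensen's
inequality to two different functions, computes the spectrum of a
Kronecker product, and then solves the accumulated equality conditions.
The two Jensen steps recur in later work, such as \cite{JLZDS} and
\cite{A+}. E and Wojtowytsch \cite{EW} treat a related model with
Lagrange multipliers, and the statement with $\|v_i\| \leq \alpha$ is
also in \cite[Corollary 1]{GHNK}.

Our argument is closest to those of Fang, He, Long and Su \cite{FHLS}
and Zhu et al.\ \cite[Lemma D.5]{Z+}, the latter adapted to the sphere
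by Yaras et al.\ \cite[Appendix B]{YWZBQ}. On that route, a weighted
Jensen inequality bounds the loss by a family of affine functions of
the inner products. The resulting bilinear term is centered and
estimated by the AM--GM inequality with a second parameter, and a mean
is discarded. The parameters must then be chosen compatibly, and the
simplex recovered from the equality conditions of all these steps.

Weighted Jensen and centering are thus taken from earlier work, and we
claim no new inequality for Theorem~\ref{thm:main}. The simplification
is to divide by the value at the simplex first, and to work with the
deviations $x_{ij}$ of the exponents in \eqref{eq:loss} from their
simplex value. No lemma or adjustable parameter is then needed. The
bilinear term need not be estimated, since $\sum x_{ij}$ is
\emph{identically} a sum of nonnegative terms. There is also no system
of equality conditions to solve: the squares give $v = \alpha u$, and
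then $x_{ij} = 0$ is the definition of a simplex ETF. The proof is in
Section~\ref{sec:main}.

\subsection{Many vectors in a fixed dimension}
For $n > d+1$ there is no room for a simplex. Let $\sigma$ be the
uniform probability measure on the unit sphere $\Sph \subset \RR^d$.

\begin{theorem}\label{thm:uniform}
  Fix $d$ and $\alpha > 0$. For each $n$, let
  $\mu_n = \frac1n \sum_{i=1}^n \delta_{u_i}$ be the empirical measure
  of a minimizer of \eqref{eq:symloss} among unit vectors. Then
  $\mu_n$ converges weakly to $\sigma$.
\end{theorem}

As in \cite{LS}, this is reduced to a problem for probability measures
$\mu$ on $\Sph$. Set
\[
  K_\mu(x) := \int_{\Sph} e^{\alpha(\ip{x,y} - 1)} \ud\mu(y),
  \qquad
  \mc{E}(\mu) := \int_{\Sph} \log K_\mu(x) \ud\mu(x).
\]

\begin{prop}\label{prop:uniform}
  If $\mu \neq \sigma$, then $\mc{E}(\mu) > \mc{E}(\sigma)$.
\end{prop}

This goes back to Wang and Isola \cite[Theorem 1]{WI}; see also
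\cite[Appendix A.7]{ZCZZC}. Both study the structure of a minimizer.
The idea of factoring the kernel through a Gaussian integral and
reducing to an entropy is due to \cite{LS}. The Jensen inequality used
there is strict at $\mu = \sigma$, however, so minimizing the resulting
lower bound does not by itself minimize $\mc{E}$. Dividing first by the
value at $\sigma$, as we do at the simplex, produces weights for which
the bound is attained. Section~\ref{sec:uniform} carries this out. The
spherical harmonics and spherical designs that enter the proof of
Theorem~\ref{thm:uniform} in \cite{LS} are not needed.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

\begin{proof}
Put $Z = 1 + (n-1)e^{-\beta}$ and $q = e^{-\beta}/Z$, so that
$1/Z + (n-1)q = 1$. For $i \neq j$, let
\[
  x_{ij} = \ip{v_j - v_i, u_i} + \beta .
\]
By Jensen's inequality for the strictly concave logarithm,
\begin{equation}\label{eq:jensen}
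  \mc{L}(u,v) - n \log Z
  = \sum_{i=1}^n \log\Bigl(\frac{1}{Z}\, e^0 + \sum_{j \neq i} q\, e^{x_{ij}}\Bigr)
  \geq q \sum_{i=1}^n \sum_{j \neq i} x_{ij},
\end{equation}
with equality if and only if every $x_{ij}$ is $0$. With
$\bar v = \frac1n \sum_j v_j$, we have
\begin{equation}\label{eq:square}
  \begin{aligned}
    \frac{2\alpha}{n} \sum_{i=1}^n \sum_{j \neq i} x_{ij}
    &= \sum_{i=1}^n \Bigl(2\alpha^2 - 2\ip{\alpha u_i, v_i - \bar v}\Bigr) \\
    &= \sum_{i=1}^n \Bigl(\|\alpha u_i - (v_i - \bar v)\|^2
      + \|\bar v\|^2 + \bigl(\alpha^2 - \|v_i\|^2\bigr)\Bigr) \geq 0,
  \end{aligned}
\end{equation}
as one sees by expanding the first square and using
$\sum_i \|v_i - \bar v\|^2 = \sum_i \|v_i\|^2 - n\|\bar v\|^2$. Hence
$\mc{L}(u,v) \geq n \log Z$, with equality if and only if every
$x_{ij}$ is $0$.

If every $x_{ij}$ is $0$, then \eqref{eq:square} gives $\bar v = 0$ and
$v = \alpha u$. And whenever $v = \alpha u$, the numbers
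$x_{ij} = \alpha\bigl(\ip{u_i,u_j} + \frac{1}{n-1}\bigr)$ all vanish
precisely if the $u_i$ form a simplex ETF.
\end{proof}

The same two displays handle the biases $b \in \RR^n$ that are omitted
in \cite{LS}. Replacing $\ip{v_j,u_i}$ by $\ip{v_j,u_i} + b_j$ adds
$b_j - b_i$ to $x_{ij}$ and leaves the sum in \eqref{eq:square}
unchanged, so the lower bound persists. Equality now means that
$v = \alpha u$ and
$\alpha(\ip{u_i,u_j} + \frac{1}{n-1}) = b_i - b_j$ for $i \neq j$. The
left side is symmetric in $i,j$ and the right side is antisymmetric, so
both vanish.

\section{Proof of Theorem~\ref{thm:uniform}}\label{sec:uniform}

We begin with the proposition and then pass to the limit.

\begin{proof}[Proof of Proposition~\ref{prop:uniform}]
Let $\gamma$ be the standard Gaussian measure on $\RR^d$. For
$x \in \Sph$ and $z \in \RR^d$, define
\[
  g_x(z) = e^{\sqrt{\alpha}\,\ip{x,z} - \alpha}, \qquad
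  f_\mu(z) = \int_{\Sph} g_x(z) \ud\mu(x), \qquad
  r = \frac{f_\mu}{f_\sigma}.
\]
Since $\int g_x g_y \ud\gamma = e^{\alpha\|x+y\|^2/2 - 2\alpha}
= e^{\alpha(\ip{x,y} - 1)}$, we have
$K_\mu(x) = \int g_x f_\mu \ud\gamma$. By symmetry, $K_\sigma$ is a
constant $\kappa > 0$. Thus $\mc{E}(\sigma) = \log\kappa$ and
\begin{equation}\label{eq:weights}
  \int g_x f_\sigma \ud\gamma = \kappa \qquad \text{for all } x \in \Sph .
\end{equation}
Jensen's inequality for the probability measure
$\kappa^{-1} g_x f_\sigma \ud\gamma$ gives
\[
  \log \frac{K_\mu(x)}{\kappa}
  = \log \int r\, \frac{g_x f_\sigma}{\kappa} \ud\gamma
  \geq \int (\log r)\, \frac{g_x f_\sigma}{\kappa} \ud\gamma .
\]
We integrate in $x$ against $\mu$. Fubini's theorem applies, because
$|\log r(z)| \leq 2\sqrt{\alpha}\,\|z\|$ and
$g_x(z), f_\sigma(z) \leq e^{\sqrt{\alpha}\,\|z\|}$. This yields
\[
  \kappa\bigl(\mc{E}(\mu) - \mc{E}(\sigma)\bigr)
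  \geq \int (r \log r)\, f_\sigma^2 \ud\gamma
  = \int (r \log r - r + 1)\, f_\sigma^2 \ud\gamma .
\]
The last step uses
$\int r f_\sigma^2 \ud\gamma = \kappa = \int f_\sigma^2 \ud\gamma$,
which is \eqref{eq:weights} integrated against $\mu$ and against
$\sigma$. Now $t \log t - t + 1 > 0$ for positive $t \neq 1$, and $r$
is continuous. Hence $\mc{E}(\mu) > \mc{E}(\sigma)$ unless
$f_\mu \equiv f_\sigma$. In that case, differentiating at $z = 0$ shows
that $\mu$ and $\sigma$ have the same moments, and $\mu = \sigma$ by
the Weierstrass approximation theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
The functions $K_\nu$, for $\nu$ a probability measure, are
$\alpha$-Lipschitz on $\Sph$ with values in $[e^{-2\alpha}, 1]$. Weak
convergence of measures therefore implies uniform convergence of the
corresponding functions $\log K_\nu$, and so $\mc{E}$ is weakly
continuous.

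If $\nu$ is the empirical measure of $u_1, \dots, u_n$, then
$\mc{L}_\alpha(u) = n\,\mc{E}(\nu) + n \log n$. Thus $\mu_n$ minimizes
$\mc{E}$ among empirical measures of $n$ points. Choose such measures
$\nu_n$ converging weakly to $\sigma$; by the law of large numbers,
independent uniform samples almost surely provide them. From
$\mc{E}(\mu_n) \leq \mc{E}(\nu_n)$ we see that every weak limit point
$\mu$ of $(\mu_n)$ satisfies $\mc{E}(\mu) \leq \mc{E}(\sigma)$, and so
equals $\sigma$ by Proposition~\ref{prop:uniform}. Since the probability
measures on $\Sph$ form a weakly compact set, $\mu_n$ converges to
$\sigma$.
\end{proof}

\end{document}
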